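\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cl}{\mathcal{C}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SQ}{\mathsf{SQ}}
\newcommand{\RQ}{\mathsf{RQ}}
\newcommand{\ALL}{\mathsf{ALL}}

\begin{document}
\title{Local Updates and Sensing Rates in Over-the-Air Federated Learning: Exact Learning Power and Phase Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with integrated sensing, communication, and computation (FL-ISCC), devices train on datasets that grow during training and aggregate their updates over a noisy channel. Its two basic algorithms, FedAVG-ISCC and FedSGD-ISCC, have been compared through upper bounds on a gradient norm. We study what they can learn. Suppose that each device holds about $t^a$ independent samples in round $t$ and takes $\tau$ local updates, and that the channel noise dominates the update of a single round. For every $\tau$ and every $a>0$, we characterize exactly the detection problems that FedAVG-ISCC solves in polynomially many rounds. The analysis shows the following.
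1) There are three phases. For $a<1/2$, the algorithm solves every problem of polynomial sample complexity. For $a\ge1$, it is equivalent to $\tau$-wise statistical queries. For $1/2\le a<1$, it is equivalent to a new class of rooted queries, which for $\tau\ge2$ lies strictly between $\tau$-wise and $(\tau+1)$-wise statistical queries.
2) For $a\ge1/2$, each additional local update can reduce the number of rounds from exponential to polynomial.
3) At a suitable polynomial noise level, learning a $d$-bit parity takes $2^{\Theta(d-\tau)}$ rounds up to polynomial factors, whereas FedSGD-ISCC needs $2^{\Omega(d)}$ rounds.
The converse holds for every model size and every loss with bounded gradients, although samples are reused in overlapping groups. The achievability uses smooth, strongly convex losses and small learning rates.
\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{dge} intelligence in future wireless networks will rely on devices that acquire their own training data. Such a device senses its environment, computes on what it has collected, and reports over a shared channel. These activities compete for time and energy, which has led to designs with integrated sensing, communication, and computation (ISCC) \cite{Liu,Wen}.

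Federated learning (FL) \cite{McMahan} is the usual way to train in this setting. In FedSGD, a device reports one gradient per round. In FedAVG, it takes several local updates and reports the resulting model. Liang, Chen, and Jiang \cite{Liang} placed both algorithms in an FL-ISCC framework with accumulating datasets and over-the-air aggregation. From convergence bounds and experiments, they concluded that local updates help on identically distributed data, that FedSGD-ISCC tolerates channel noise better, and that collecting samples early improves performance.

An upper bound for one loss cannot show that a task is beyond the reach of an algorithm. It therefore leaves open the question behind the comparison: with the best choice of model and loss, what can be learned with a given number of local updates and a given sensing rate? This paper answers that question exactly for detection problems over a noise-limited channel.

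\subsection{Related work}

Convergence bounds for over-the-air FL are given in \cite{Sery,Zhu}, and information-theoretic limits for convex optimization and estimation in \cite{Jha,Lee}. Optimization over a growing dataset is studied in \cite{Mavro}. The comparison of local and mini-batch updates in convex optimization \cite{Woodworth,Glasgow} concerns polynomial differences between rates.

Learnability under noise is commonly described by the statistical query (SQ) model of Kearns \cite{Kearns}. Blum, Kalai, and Wasserman \cite{BKW} introduced queries on $k$-tuples of samples. Feldman and Ghazi \cite{FG} used linear algebra over large fields to show that $(k+1)$-wise queries can be exponentially stronger than $k$-wise queries. Locally private learning is equivalent to SQ learning \cite{KLNRS}, and Cheu and Ullman \cite{CU} proved parity lower bounds for pan-private and shuffle protocols by replacing one sample at a time.

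The closest works are those of Abbe and Sandon \cite{AS} and Abbe, Kamath, Malach, Sandon, and Srebro \cite{AKMSS}. They showed that gradient descent on a purpose-built model is universal when gradients are precise enough, and is limited to SQ learning when the gradient error exceeds the sampling error. We adopt their viewpoint, including the idea of programming a differentiable model. In their settings, the error enters at every gradient step. The gap between actual stochastic gradients and the SQ model is discussed further in \cite{BS}.

\subsection{Motivation and contribution}

FedAVG-ISCC differs from those settings in two ways. Its local updates are noiseless, so one upload is a nonlinear function of several samples. Its samples are also reused with changing partners, so the uploads do not split into independent groups. Together, these features produce a richer picture. Our contributions are as follows.

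\begin{itemize}
\item \textbf{Exact learning power:} Theorem~\ref{thm:main} identifies the detection problems solved by FedAVG-ISCC for every number of local updates and every sensing exponent. The transitions occur at square-root and at linear growth of the dataset.
\item \textbf{Achievability:} We show that $\tau$ small gradient steps on a well-conditioned convex loss can evaluate any bounded function of $\tau$ samples, even though each round starts from a noisy model. The construction uses the channel noise as a carrier on which the samples are written.
\item \textbf{Converse:} We bound all algorithms whose uploads depend on $k$ randomly chosen stored samples, under full adaptivity. The proof combines a cluster expansion, in the spirit of statistical mechanics \cite{KP}, with a cutoff built from reverse hypercontractivity \cite{Borell}.
\item \textbf{Performance comparison:} Theorem~\ref{thm:strict} shows that the classes in Theorem~\ref{thm:main} are distinct. Corollary~\ref{cor} shows that the number of rounds can fall exponentially with $\tau$.
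\end{itemize}

\section{System model}

We first describe the framework and the two algorithms, following \cite{Liang}, and then define the learning task. The symbols $c$ and $C$ denote positive constants that may change from line to line.

\subsection{FL-ISCC framework}

A server and $N$ devices train a model $\w\in\R^q$ for $T$ rounds with a sample-wise loss $f(\w;z)$. Samples lie in $\Z=\{\pm1\}^\ell$ and are drawn independently from one unknown distribution. In round $t$, each device holds the first $s_t$ samples that it has sensed, where $s_1\le\dots\le s_T$. The total number of samples is $S=Ns_T$.

The downlink is noiseless. On the uplink we assume channel inversion, so the communication error of \cite{Liang} reduces to its noise term. The server receives the average of the uploads plus an independent vector $\boldsymbol\varepsilon_t\sim\mathcal N(0,\sigma^2\mathbf I)$.

\subsection{Global model update for FedAVG-ISCC}

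In round $t$, device $n$ privately draws a uniformly random ordered tuple of $\tau$ distinct indices from $\{1,\dots,s_t\}$. We call $(t,n)$ a \emph{slot} and write $\z_t^n=(z^{(1)},\dots,z^{(\tau)})$ for the selected samples. Starting from $\w^n_{t,0}=\w_{t-1}$, the updates are
\begin{equation}
\w^n_{t,i}=\w^n_{t,i-1}-\eta\nabla f(\w^n_{t,i-1};z^{(i)}),\qquad
\w_t=\frac1N\sum_{n=1}^N\w^n_{t,\tau}+\boldsymbol\varepsilon_t .
\end{equation}

\subsection{Global model update for FedSGD-ISCC}

Each device uploads its full-batch gradient. With $z^n_j$ denoting the $j$-th sample of device $n$,
\begin{equation}
\w_t=\w_{t-1}-\eta\Big(\frac1{Ns_t}\sum_{n=1}^N\sum_{j=1}^{s_t}\nabla f(\w_{t-1};z_j^n)+\boldsymbol\varepsilon_t\Big).
\end{equation}

\subsection{Task model}

A \emph{detection problem} specifies, for every $\ell$, a reference distribution $U$ and a family $\mathcal D$ of alternatives on $\Z$. The server must decide whether the data follow $U$ or some unknown $D\in\mathcal D$.

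The designer chooses the loss and the initial model, possibly at random, and a decision rule applied to $(\w_0,\dots,\w_T)$. An algorithm \emph{solves} the problem if some such design has error probability at most $1/3$ under $U$ and under every $D\in\mathcal D$ for all large $\ell$, with $T$ and $q$ polynomial in $\ell$. Computation time is not restricted. We write $P_D$ for the joint law of the design and of everything the server receives when the data follow $D$.

\section{Learnability Analysis and Performance Evaluation}

This section introduces the query classes, states the achievability and converse results, and uses them to compare the two algorithms.

\subsection{Assumptions and preliminaries}

\textbf{Assumption 1 (Bounded gradient with weight decay).} For some $\lambda\in[0,1]$, we have $\|\nabla f(\w;z)-\lambda\w\|\le1$ for all $\w$ and $z$.

\textbf{Assumption 2 (Schedule and resources).} The schedule is $s_t=\tau+\lceil t^a\rceil$ for a fixed $a>0$. The quantities $N,\tau,\sigma,1/\eta$ are bounded by polynomials in $\ell$, and $\eta\tau\le1/2$.

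\textbf{Assumption 3 (Noise-limited channel).} $\sigma\ge\eta\tau^5\log^8\ell$.

For constant $\sigma$ and $\tau$, Assumption 3 asks only for an inverse polylogarithmic learning rate. Some lower bound on the noise is necessary, since otherwise a single upload can carry a raw sample.

A \emph{$k$-wise query} is a function $\phi:\Z^k\to\mathbb C$ with $|\phi|\le1$. Its \emph{plain} and \emph{rooted} discrepancies are
\begin{equation}
\Delta_k(\phi;D)=\Big|\int\phi\,d(D^k-U^k)\Big|,\qquad
\Gamma_k(\phi;D)=\E_{z\sim D}\Big|\int\phi(z,\cdot)\,d(D^{k-1}-U^{k-1})\Big|,
\end{equation}
with the convention $\Gamma_1=\Delta_1$. In $\Gamma_k$, the modulus is taken before averaging over the first sample. A rooted query can therefore detect a bias whose sign changes unpredictably with that sample.

A problem belongs to $\SQ_k$ if there is a random query $\phi$ with $\E\Delta_k(\phi;D)\ge1/\mathrm{poly}(\ell)$ for all $D\in\mathcal D$. This is the usual class of problems solved by polynomially many $k$-wise statistical queries of inverse polynomial tolerance: run such an algorithm with the answers of $U$ and select one of its queries at random (cf.\ \cite{Feldman,FG}). We define $\RQ_k$ in the same way with $\Gamma_k$. Finally, $\ALL$ contains the problems that can be solved with direct access to polynomially many samples.

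For a function $h$ on $\Z^\tau$, define its \emph{slot average} by $\bar h=\frac1{NT}\sum_{t,n}h(\z^n_t)$. The first lemma controls the effect of sample reuse on this average.

\begin{lemma}\label{lem:overlap}
Under Assumption 2, two independent uniformly random slots share a sample with probability at most $\pi:=3\tau^2T^{-\min\{a,1\}}$. If the data follow $D$ and $h$ takes values in $[-1,1]$, then $\bar h$ has mean $\int h\,dD^\tau$ and variance at most $\pi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:overlap}.
\end{proof}

\subsection{Achievability analysis for FedAVG-ISCC}

The next lemma shows that the server can obtain any slot average.

\begin{lemma}\label{lem:program}
Let $\eta\tau\le1/2$, $\sigma>0$, $T\ge1$, and let $h:\Z^\tau\to\R^K$ satisfy $\|h\|_1\le1$ everywhere. There is a number $P$, polynomial in $\ell,\tau,\sigma,1/\sigma,1/\eta$ and $\log(2KT)$, and a loss in dimension at most $K+P$ with the following properties. The loss satisfies Assumption 1, and each $f(\cdot;z)$ is $\frac32$-smooth and $\frac12$-strongly convex. If FedAVG-ISCC starts from $\w_0\sim\mathcal N(0,\sigma^2\mathbf I)$, then a fixed linear function $\hat h$ of $(\w_0,\dots,\w_T)$ satisfies
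\begin{equation}
\|\hat h-\bar h\|_\infty\le P/\sqrt T
\end{equation}
with probability at least $0.99$, for every realization of the data and indices.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:program}.
\end{proof}

Up to scaling and two boundary terms, $\hat h$ is a block of the time-averaged model. For $\eta\tau\le1/5$, the construction also meets the step-size condition of \cite[Theorem 1]{Liang}.

\subsection{Converse analysis and exact characterization}

The converse applies to a wider class of algorithms. We call an algorithm \emph{$k$-local with amplitude $A$} if each device draws $k$ distinct indices as above in every round and uploads an arbitrary function of those $k$ samples, the past aggregates, and public randomness. The upload must lie within distance $A$ of a vector known to the server. Under Assumption 1, FedAVG-ISCC is $\tau$-local with amplitude $\eta\tau$, the known vector being $(1-\eta\lambda)^\tau\w_{t-1}$. With disjoint mini-batches of size $b$, it is $\tau b$-local.

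\begin{lemma}\label{lem:converse}
There is an absolute constant $C$ with the following property. Consider a $k$-local algorithm with amplitude $A$, a schedule with $s_t\ge\max\{k,\sqrt t\}$, and a noise level
\begin{equation}\label{eq:noise}
\sigma\ge Ck^4A\log^7(2ST).
\end{equation}
For every $U$, there is a random $k$-wise query $\phi$, whose law does not depend on $D$, such that for every $D$,
\begin{equation}\label{eq:converse}
d_{\rm TV}(P_D,P_U)\le\frac1{100}+CS^9\log(2ST)\,\E\,\Gamma_k(\phi;D).
\end{equation}
If also $s_t\ge t$ for all $t$, the statement holds with $\Delta_k$ in place of $\Gamma_k$. Under Assumption 1, it holds for FedSGD-ISCC with $k=A=1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The model size does not appear in Lemma~\ref{lem:converse}. The three lemmas lead to our main result.

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, the class of detection problems solved by FedAVG-ISCC is exactly
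\begin{equation}
\begin{cases}
\ALL, & \text{if } 0<a<1/2,\\
\RQ_\tau, & \text{if } 1/2\le a<1,\\
\SQ_\tau, & \text{if } a\ge1.
\end{cases}
\end{equation}
The class is unchanged if the loss is required to be $\frac32$-smooth and $\frac12$-strongly convex. If $a\ge1/2$ and $\sigma\ge\log^8\ell$, every problem solved by FedSGD-ISCC belongs to $\SQ_1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The thresholds have a simple interpretation. After $T$ rounds, the server resolves a slot average to accuracy about $T^{-1/2}$. Hoeffding's decomposition \cite{Hoeffding} suggests three relevant scales: the population mean has order $1$, the fluctuation of the dataset has order $s_T^{-1/2}$, and one sample has influence of order $1/s_T$. The second scale becomes visible when $s_T\ll T$, and the third when $s_T\ll\sqrt T$. Theorem~\ref{thm:main} shows that adaptive training gains nothing further.

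\subsection{Performance analysis and discussion}

The comparisons below rest on the following theorem, which is proved in Section~\ref{sec:examples}.

\begin{theorem}\label{thm:strict}
For every fixed $k\ge1$, we have $\RQ_k\subsetneq\SQ_{k+1}$. For every fixed $k\ge2$, we have $\SQ_k\subsetneq\RQ_k$. Hence
\begin{equation}
\SQ_1=\RQ_1\subsetneq\SQ_2\subsetneq\RQ_2\subsetneq\SQ_3\subsetneq\RQ_3\subsetneq\dots\subsetneq\ALL .
\end{equation}
\end{theorem}

\subsubsection{Effect of the sample collection strategy}
For fixed $\tau\ge2$, the three phases are distinct, and faster growth of the training set gives a smaller class. Fast growth dilutes each sample before its contribution can rise above the noise. A device may of course postpone the use of what it senses, so the relevant rate is the one at which samples enter the training set.

\subsubsection{Effect of local updates}
For $a<1/2$, local updates do not enlarge the class of solvable problems. For $a\ge1/2$, each one does. To quantify the gain, let $Q$ be a power of two and consider the recovery of $v\in\F_Q^d$ from samples $(x,\langle v,x\rangle)$ with $x$ uniform. Here $\ell=(d+1)\log_2Q$.

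\begin{corollary}\label{cor}
Let Assumptions 1 and 2 hold with $a\ge1/2$, $\tau\le d$, and $\sigma\ge\eta\tau^5\ell^8$. Let $T^*$ be the least number of rounds in which some design of FedAVG-ISCC recovers every $v$ with probability at least $2/3$. For large $\ell$,
\begin{equation}
\ell^{-C}Q^{c(d-\tau)}\le T^*\le\ell^{C}Q^{C(d-\tau)},
\end{equation}
where $c$ and $C$ depend only on $a$ and the polynomials in Assumption 2. If $\sigma\ge\ell^8$, FedSGD-ISCC needs at least $\ell^{-C}Q^{c(d-1)}$ rounds.
\end{corollary}

The proof is also in Section~\ref{sec:examples}. For fixed $d$ and large $Q$, the $d$-th local update reduces $T^*$ from exponential to polynomial.

\subsubsection{Effect of communication errors}
Take $Q=2$, $\tau=d$, $\eta=1/(5d)$, and $\sigma=\ell^{12}$. At this common noise level, FedAVG-ISCC learns parities in polynomially many rounds and FedSGD-ISCC needs $2^{\Omega(d)}$. This occurs although the noise reaches the FedAVG-ISCC model without being multiplied by $\eta$. There is no conflict with the bounds of \cite{Liang}, which concern the minimization of a given loss. Those bounds, however, do not rank the algorithms by what they can learn through noise.

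\section{Separation results}\label{sec:examples}

We now give two explicit problems that separate the classes, and prove Theorem~\ref{thm:strict} and Corollary~\ref{cor}. Field elements are written in binary, and samples are padded to length $\ell$.

\subsection{Inclusions}

For $k\ge2$, put $\phi'(z_1,\dots,z_k)=\int\phi(z_2,\cdot)\,dU^{k-1}$. The triangle inequality gives $\Delta_k(\phi;D)\le\Gamma_k(\phi;D)+\Gamma_k(\phi';D)$, so $\SQ_k\subseteq\RQ_k$.

Let $\phi_j$ be $\phi$ with its last $k-j$ arguments averaged under $U$. Changing one sample at a time gives
\begin{equation}\label{eq:onesample}
\Gamma_k(\phi;D)\le\sum_{j=1}^kE_j,\qquad
E_j=\E_{z_{<j}\sim D^{j-1}}\Big|\int\phi_j(z_{<j},\cdot)\,d(D-U)\Big|.
\end{equation}
Let $\tilde\phi_j$ be $\phi_j$ minus its $U$-average in the last argument. The query $\frac14\tilde\phi_j(z_{<j},z_j)\overline{\tilde\phi_j(z_{<j},z_{j+1})}$ has mean zero under $U^{k+1}$ and mean at least $E_j^2/4$ under $D^{k+1}$. Choosing $j$ at random and applying Jensen's inequality proves $\RQ_k\subseteq\SQ_{k+1}$. Finally, $\SQ_k\subseteq\ALL$, because queries can be estimated from samples.

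\subsection{Linear functions}

This example follows the idea of \cite{FG}. Let $D_v$ be the law of $(x,\langle v,x\rangle)$, and let $U$ be uniform on $\F_Q^{d+1}$. The functions $dD_v/dU-1$ are orthogonal in $L^2(U)$ and have squared norm $Q-1$. If $v$ is uniform, then given at most $k-1$ samples it is uniform on a set of at least $Q^{d-k+1}$ vectors. Bessel's inequality and \eqref{eq:onesample} give
\begin{equation}\label{eq:linear}
\E_v\,\Gamma_k(\phi;D_v)\le kQ^{(k-d)/2}\quad\text{for every query }\phi.
\end{equation}

For $\tau\le d$ and each bit of each coordinate $v_j$, define a $\tau$-wise query as follows. If the $\tau$ inputs are linearly independent and their span contains the $j$-th unit vector, solve for $v_j$ and return that bit as $\pm1$. Otherwise return zero. The inputs are independent with probability at least $1/4$, and their span is then a uniform $\tau$-dimensional subspace. Hence the query has mean zero under $U$, while under $D_v$ its mean has the correct sign and modulus at least $Q^{\tau-d}/8$. With $d=\tau=k+1$ and $Q=2^{\Theta(\ell)}$, this and \eqref{eq:linear} give a problem in $\SQ_{k+1}\setminus\RQ_k$.

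\begin{proof}[Proof of Corollary~\ref{cor}]
Stack the at most $\ell$ queries above and divide by $\ell$. Lemmas~\ref{lem:overlap} and~\ref{lem:program} recover the signs of all their means when $T=\ell^CQ^{C(d-\tau)}$.

For the lower bound, we may assume $T\le2^\ell$. Then $\log(2ST)=O(\ell)$ and \eqref{eq:noise} holds for large $\ell$. Under $U$, the output equals an independent uniform $v$ with probability at most $Q^{-d}\le1/2$. By \eqref{eq:converse} and \eqref{eq:linear},
\[
\tfrac23\le\tfrac12+\tfrac1{100}+CS^9\ell\tau Q^{(\tau-d)/2}.
\]
Since $S\le3N\tau T^a$, the claim follows. For FedSGD-ISCC, use $k=1$.
\end{proof}

\subsection{A matrix with hidden rows}

Fix $k\ge2$ and $Q=2^{\Theta(\ell)}$. The unknown is a matrix $\Theta\in\F_Q^{(k+1)\times(k+1)}$. Under $D_\Theta$, a sample has one of two equally likely, labelled types:
\[
\text{type I: }\big(x,(\Theta x)_1,(\Theta x)_2\big),\qquad\text{type II: }\big(y,\Theta^\top y\big),
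\]
where the input $x$ or $y$ is uniform on $\F_Q^{k+1}$. Under $U$, the types and inputs have the same law and the labels are uniform. We call coordinates $3,\dots,k+1$ \emph{hidden}. Let $\chi$ be a nontrivial additive character of $\F_Q$.

\emph{The problem is in $\RQ_k$.} Suppose that the first sample has type I with input $x\ne0$, and that the others are type-II samples $(y_j,l_j)$ whose inputs have linearly independent hidden parts. There is then a unique vector $\xi$ whose first two coordinates are the labels of the first sample and which satisfies $\langle y_j,\xi\rangle=\langle l_j,x\rangle$ for all $j$. Set $\phi=\chi(\xi_3)$ in this case and $\phi=0$ otherwise. Under $D_\Theta$, we have $\xi=\Theta x$, whichever type-II samples were drawn. If those samples follow $U$, then $\xi_3$ is uniform given the first sample and the inputs. Thus $\Gamma_k(\phi;D_\Theta)\ge2^{-k-1}$ for large $Q$.

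\emph{The problem is not in $\SQ_k$.} Fix a query $\phi$ and the types of its $k$ samples. With inputs $x_i$ and $y_j$, expand $\phi$ in characters of the labels. The squared moduli of the coefficients sum to at most one, and the trivial coefficient is the conditional mean under $U$. Under $D_\Theta$, the character with index $(\alpha,\beta)$ equals $\chi(\langle\Theta,K\rangle)$, where
\[
K=K(\alpha,\beta)=\sum_i\alpha_ix_i^\top+\sum_jy_j\beta_j^\top
\]
and each $\alpha_i$ vanishes on the hidden coordinates.

The map $(\alpha,\beta)\mapsto K$ is injective except with probability $4/Q$. Indeed, if all samples have type II, it suffices that the $y_j$ be independent. Otherwise there are at most $k-1$ vectors $y_j$. Independence of their hidden parts makes $K=0$ force $\beta=0$, and independence of the $x_i$ then forces $\alpha=0$.

A fixed $K\ne0$ lies in the image with probability at most $2/Q$. A given nonzero row of $K$ lies in the span of the $x_i$ with probability at most $1/Q$. If it does not, choose $\xi$ orthogonal to all $x_i$ with $K\xi\ne0$. Then $K\xi$ must lie in the span of the $y_j$, which again has probability at most $1/Q$.

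For $K\ne0$, let $\hat\phi(K)$ be the coefficient mapped to $K$, or zero if there is none or the map is not injective. Orthogonality of characters for uniform $\Theta$ and the Cauchy--Schwarz inequality give
\[
\E_\Theta\Big|\sum_{K\ne0}\chi(\langle\Theta,K\rangle)\,\E\hat\phi(K)\Big|^2
=\sum_{K\ne0}|\E\hat\phi(K)|^2\le\frac2Q\sum_{K\ne0}\E|\hat\phi(K)|^2\le\frac2Q .
\]
After averaging over the types, $\E_\Theta\Delta_k(\phi;D_\Theta)\le8/Q+\sqrt{2/Q}$ for every $\phi$. This proves Theorem~\ref{thm:strict}.

\section{Conclusion}

We determined the detection problems that FedAVG-ISCC can solve over a noise-limited channel. The answer depends only on the number of local updates and on the position of the sensing exponent relative to $1/2$ and $1$. From square-root growth onward, every local update adds power, and reuse of accumulated samples adds further power until the growth becomes linear.

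The achievability losses are purpose-built, so those results describe the capability of the algorithm and do not predict its behavior on a standard network. The converse applies to any network with bounded or clipped gradients. We have not optimized the polynomial factors. An exact characterization for general estimation problems, and one for heterogeneous devices, remain open.

\appendices

\section{Proof of Lemma 1}\label{app:overlap}

The two slots coincide with probability at most $1/T$, and slots of different devices share no sample. Slots of one device in rounds $t<t'$ share a sample with probability at most $\tau^2/s_{t'}$. With $a'=\min\{a,1\}$, the total is at most
\[
\frac1T+\frac{2\tau^2}{T^2}\sum_{t'=1}^Tt'^{\,1-a'}\le3\tau^2T^{-a'}.
\]
Given the indices, every $h(\z^n_t)$ has mean $\int h\,dD^\tau$. Two terms are independent if their slots share no sample, and have covariance at most one otherwise. This gives the variance bound.

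\section{Proof of Lemma 2}\label{app:program}

We split the model into a register $x\in\R^{\ell\times M}$ and an output $b\in\R^K$. Each local update imprints the bits of its sample on the empirical distribution of the noisy register. Weight decay moves older imprints to higher frequencies, so the last update can read them separately.

\textit{1) The loss:} Put $\rho=1-\eta$, so that $\rho^\tau\ge1/2$. For a small absolute constant $c_0$ and a sufficiently large $C$, let
\[
\beta=\frac{c_0\eta}{\tau^2},\quad
M=\Big\lceil\frac{C\log(2\ell\tau T)}{\beta^2}\Big\rceil,\quad
\Omega=\sqrt{\ell M}+\frac C{\beta\eta\sigma},\quad
\Lambda=1+C\sigma\sqrt{\frac{\log(2KT)}\eta}.
\]
For $1\le r\le\ell$ and $1\le u<\tau$, define
\[
R_{r,u}(x)=\frac{2\rho}{\beta M}\sum_{j=1}^M\sin(\rho^{-u}\Omega x_{r,j}).
\]
Let $\varphi:\R\to[0,1]$ be smooth, equal to one on $[-\frac14,\frac14]$, and zero outside $[-\frac12,\frac12]$. Let $g$ be smooth, with $g(y)=y$ for $|y|\le\Lambda$, $|g|\le2\Lambda$, $|g'|\le1$, and $|g''|\le C$. Set
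\begin{align}
H(x;z)&=\sum_{z^{(1)},\dots,z^{(\tau-1)}\in\Z}h(z^{(1)},\dots,z^{(\tau-1)},z)\prod_{r,u}\varphi\big(R_{r,u}(x)-z_r^{(\tau-u)}\big),\\
f(\w;z)&=\frac12\|\w\|^2-\frac{\beta}{\eta\Omega^2}\sum_{r,j}z_r\sin(\Omega x_{r,j})-\kappa\sum_{l=1}^Kg(b_l)H_l(x;z).\label{eq:loss}
\end{align}
For $\tau=1$, this means $H(x;z)=h(z)$.

The gradient and Hessian of the second term in \eqref{eq:loss} have norm at most $\beta/\eta\le1/4$. The summands of $H$ have disjoint supports and $\|h\|_1\le1$. Hence the gradient and Hessian of $\sum_lg(b_l)H_l$ are bounded by a polynomial in $\ell,\tau,\Omega,1/\beta,\Lambda$. Choose an inverse polynomial $\kappa\le1$ so that those of the third term have norm at most $1/4$. This gives the stated smoothness and convexity, and Assumption 1 with $\lambda=1$.

\textit{2) The noise spreads the phases:} Let $\mathcal F$ consist of the nonzero numbers of the form $\rho^i$ or $|\rho^i\pm\rho^{i'}|$ with $|i|,|i'|<\tau$. There are $O(\tau^2)$ of them, and each is at least $\eta/2$. Conditionally on everything before the latest noise vector, the entries of the broadcast register are independent Gaussians of variance $\sigma^2$. The same is true of the initial register. For $\nu\in\mathcal F$, the conditional mean of $e^{\mathrm i\nu\Omega x_{r,j}}$ therefore has modulus at most $e^{-\eta^2\Omega^2\sigma^2/8}\le c_0\beta/2$. By Hoeffding's inequality and a union bound, with probability at least $0.999$,
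\begin{equation}\label{eq:spread}
\Big|\frac1M\sum_{j=1}^Me^{\mathrm i\nu\Omega x_{r,j}}\Big|\le c_0\beta
\end{equation}
for all $r$ and $\nu\in\mathcal F$ at the start of every round. We work on this event.

\textit{3) One round at one device:} Let $x^{(i)}$ be the register after $i$ updates. We claim that for $0\le i<\tau$, the value $R_{r,u}(x^{(i)})$ is within $1/4$ of $z_r^{(i-u+1)}$ if $u\le i$, and within $1/4$ of zero if $u>i$.

We argue by induction. For each $i'<i$, the claim with $u=\tau-1$ shows that $H$ vanishes near $x^{(i')}$. Thus the phase $\theta_i=\Omega x^{(i)}_{r,j}$ has followed the recursion $\theta_s=\rho\theta_{s-1}+\beta z_r^{(s)}\cos\theta_{s-1}$ for $s\le i$. It follows that $|\theta_s-\rho^s\theta_0|\le\beta\tau$, and then
\[
\theta_i=\rho^i\theta_0+\beta\sum_{s=1}^i\rho^{i-s}z_r^{(s)}\cos(\rho^{s-1}\theta_0)+O(\beta^2\tau^2).
\]
Taylor's formula gives
\[
\sin(\rho^{-u}\theta_i)=\sin(\rho^{i-u}\theta_0)+\beta\sum_{s=1}^i\rho^{i-s-u}z_r^{(s)}\cos(\rho^{i-u}\theta_0)\cos(\rho^{s-1}\theta_0)+O(\beta^2\tau^2).
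\]
The product of cosines has a constant term only for $s=i-u+1$, and that term contributes $\beta z_r^{(s)}/(2\rho)$. All other frequencies lie in $\mathcal F$. Averaging over $j$ and using \eqref{eq:spread}, we obtain the claim with error $O(c_0+c_0\beta\tau+\beta\tau^2)$. This is at most $1/4$ for small $c_0$.

Consequently, $H=0$ during the first $\tau-1$ updates and $H=h(\z^n_t)$ in the last one.

\textit{4) The output:} Let $\varepsilon_t^b$ be the output block of the noise. As long as $\|b_{t-1}\|_\infty\le\Lambda$,
\begin{equation}\label{eq:output}
b_t=\rho^\tau b_{t-1}+\frac{\eta\kappa}N\sum_{n=1}^Nh(\z^n_t)+\varepsilon^b_t .
\end{equation}
In this recursion, the terms with $h$ contribute at most $\eta\kappa/(1-\rho^\tau)\le1$ to each coordinate. The noise and initialization contribute a centered Gaussian of variance at most $\sigma^2/\eta$. By the choice of $\Lambda$ and induction, \eqref{eq:output} holds for all $t$, except with additional probability $0.001$. Define
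\[
\hat h=\frac1{\eta\kappa T}\sum_{t=1}^T(b_t-\rho^\tau b_{t-1}).
\]
Then $\hat h-\bar h=(\eta\kappa T)^{-1}\sum_t\varepsilon_t^b$, and a Gaussian tail bound over the $K$ coordinates finishes the proof.

\section{Proof of Lemma 3}\label{app:converse}

We replace $U$ by $D$ one sample at a time, as in \cite{CU}. Two difficulties arise: a sample interacts with its partners in the local updates, and the uploads adapt to data that have already been replaced. A cluster expansion handles the first, and a cutoff handles the second. We refer to the additional hypothesis $s_t\ge t$ as the \emph{fast case}.

Assume $A>0$. For large absolute constants $C_0$ and $C_1$, put
\[
m=\lceil C_1\log(2ST)\rceil,\quad B=C_0m,\quad\varrho=\frac A{\sigma\sqrt N},\quad\nu=8km^3\varrho,\quad\mu=km\nu,\quad\theta=Bm^2k\mu .
\]
With $C$ large enough, \eqref{eq:noise} gives
\begin{equation}\label{eq:theta}
k\theta\sqrt N\le1/100 .
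\end{equation}
We write $\gamma$ for the standard Gaussian density in any dimension.

\textit{1) Reduction to a Gaussian model:} Split the channel noise into $N$ independent parts. After centering and scaling, the aggregate becomes a sum of $N$ messages $p(\z_t^n)+\mathcal N(0,\mathbf I)$, where $\|p\|\le\varrho$ and $p$ may depend on the slot and the past. Revealing the messages separately can only increase the total variation distance. Given the data and the past, a message has density $\gamma(y)\operatorname{avg}L(y;\z)$. Here $L(y;\z)=\exp(\langle y,p(\z)\rangle-\|p(\z)\|^2/2)$, and the average is over the ordered $k$-tuples of the device.

We simulate this message by rejection sampling, as in \cite{KLNRS}. Draw a public candidate $y\sim\gamma$. Let $V(y)$ be the average over tuples of $L(y;\z)-1$ clipped to $[-4m\varrho,4m\varrho]$. Observe $O=2mV(y)+\mathcal N(0,1)$, and use a public coin to accept with probability $\frac12+\frac12[O/(2m)]$, where $[\cdot]$ denotes clipping to $[-1,1]$.

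The first clipping acts only if $|\log L|>2m\varrho$. This event has probability at most $2e^{-m^2/2}$ under both $\gamma$ and $\gamma L$. Since $|2mV|\le1$, the second clipping changes the acceptance probability by at most $e^{-m^2/2}$. Thus the sub-probability density of an accepted candidate is within $3e^{-m^2/2}$ in $L^1$ of half the message density. Taking the first accepted candidate among $m$ trials, or zero if there is none, simulates the message with error $O(2^{-m})$. The total error is $O(NT2^{-m})$.

We now fix all public randomness. The right side of \eqref{eq:converse} is affine in the law of $\phi$, so we may average over this randomness at the end.

An \emph{edge} is a set $e$ of $k$ sample indices of one device, and $s(e)$ is its largest arrival index. The observations form a vector
\begin{equation}\label{eq:gauss}
Y=\sum_eu_e(Y;z_e)+X,\qquad X\sim\gamma,
\end{equation}
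where each coordinate of $u_e$ depends only on earlier coordinates of $Y$. In round $t$, an edge with $s(e)\le s_t$ contributes at most $8m^2\varrho/\binom{s_t}k$ to each of $m$ observations. We have $\binom{s_t}k\ge\frac{s_t}k\binom{s(e)-1}{k-1}$ and $\sum_ts_t^{-2}\le m$. In the fast case, we also have $\sum_{t:s_t\ge s}s_t^{-2}\le m/s$. Hence $\|u_e\|\le\omega_e$, where
\begin{equation}\label{eq:weights}
\omega_e=\nu\binom{s(e)-1}{k-1}^{-1},\qquad\text{or in the fast case}\qquad\omega_e=\frac\nu{\sqrt{s(e)}}\binom{s(e)-1}{k-1}^{-1}.
\end{equation}
For FedSGD-ISCC, the separate messages already have the form \eqref{eq:gauss} with $k=1$, and they satisfy the same bounds.

\textit{2) Clusters:} The edges of one device with $s(e)=s$ have total weight at most $\nu$. A fraction $\frac{k-1}{s-1}$ of them contain a given earlier index, and a fraction $\frac{(k-1)(k-2)}{(s-1)(s-2)}$ contain two given earlier indices. Summing over $s$, for arrival indices $x<x'$ of one device,
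\begin{equation}\label{eq:degree}
\sum_{e\ni x}\omega_e\le\mu,\qquad\sum_{e\ni x,x'}\omega_e\le\frac{\nu k^2}{x'-1}.
\end{equation}
In the fast case, the first sum is also at most $3k\nu/\sqrt x$.

A \emph{cluster} $\cl=(i;e_1,\dots,e_j)$ consists of a root sample $i$ and $j\le m$ distinct edges, such that each $e_l$ meets $J_{l-1}=\{i\}\cup e_1\cup\dots\cup e_{l-1}$. Its vertex set is $J(\cl)=J_j$, its length is $j$, and its weight is $\omega(\cl)=\prod_lB\omega_{e_l}$. It is a \emph{tree} if each of these intersections is a single index. Since $|J(\cl)|\le mk$, the clusters of length $j$ with a given root have total weight at most $(Bmk\mu)^j\le\theta^j$. Summed over $j\ge1$, this is at most one.

We call a cluster \emph{kept} if it is a tree of length less than $m$, or, in the fast case, of length at most one. A cluster is \emph{stopped} if it is not kept but becomes kept when its last edge is removed. We claim that
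\begin{equation}\label{eq:stopped}
\sum_{\cl\text{ stopped}}\omega(\cl)\le S\theta^m+2Nk^2\theta^2 .
\end{equation}
In the fast case, a stopped cluster consists of two intersecting edges and a root in the first. Its total weight is at most $kN\sum_{x\le s_T}(3Bk\nu)^2/x\le Nk^2\theta^2$.

In the general case, trees of length $m$ contribute at most $S\theta^m$. Any other stopped cluster has length $j\ge2$, and its last edge contains two indices $x<x'$ of $J_{j-1}$. Fix $x'$. The set of the first $j-1$ edges can be listed as a cluster rooted at $x'$, so these sets have total weight at most $(Bmk\mu)^{j-1}$. For each set there are at most $m^{j-1}$ orders, $mk$ roots, and $mk$ choices of $x$. By \eqref{eq:degree}, the last edge contributes at most $B\nu k^2/(x'-1)$. Summing over $x'$ and the devices gives at most $Nk^2\theta^j$. Summing over $j$ proves \eqref{eq:stopped}.

\textit{3) Moment bounds:} For a set $I$ of edges, write $u_I=\sum_{e\in I}u_e(y;z_e)$. Let $\vartheta\sim\gamma$ be independent, and define
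\begin{align}
f_e&=e^{\zeta_e}-1,\qquad\zeta_e=\langle w,u_e\rangle+\mathrm i\sqrt3\,\langle\vartheta,u_e\rangle,\\
F_\cl(y,w;z)&=\E_\vartheta\prod_{e\in\cl}f_e=\sum_{I\subseteq\{e_1,\dots,e_j\}}(-1)^{j-|I|}\exp\Big(\langle w,u_I\rangle-\frac32\|u_I\|^2\Big).\label{eq:F}
\end{align}
Run \eqref{eq:gauss} on any data and with any subset of the edges present. Let $g\sim\gamma$ be independent, put $W=X-\sqrt2g$, and substitute $(y,w)=(Y,W)$. The coordinates of $W$ are independent $\mathcal N(0,3)$ variables, and $u_e$ is predictable. For every fixed value of $z_e$, the exponential martingale bound applied to the real and imaginary parts gives
\[
\Prb(|\zeta_e|>r\omega_e)\le4e^{-r^2/12}\qquad(r>0).
\]
We have $|f_e|\le|\zeta_e|e^{|\zeta_e|}$ and $m\omega_e\le1$. For large $C_0$, it follows that $\|f_e\|_{4m}\le B\omega_e$ and $\Prb(|f_e|>B\omega_e)\le4e^{-m^2/12}$. Put $\bar f_e=f_e\one\{|f_e|\le B\omega_e\}/(B\omega_e)$. H\"older's inequality gives $\|\prod_{e\in\cl}f_e\|_4\le\omega(\cl)$. Hence, for every fixed $z$,
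\begin{equation}\label{eq:moment}
\|F_\cl\|_2\le\omega(\cl),\qquad
\Big\|\frac{F_\cl}{\omega(\cl)}-\E_\vartheta\prod_{e\in\cl}\bar f_e\Big\|_2\le\big(4me^{-m^2/12}\big)^{1/4}.
\end{equation}

\textit{4) The cutoff:} Enumerate all $S$ samples. Let $H_i$ be the product law in which the first $i$ follow $D$ and the rest follow $U$. For a kept cluster with root $i$, define
\[
M_\cl(y,w)=\int F_\cl(y,w;z)\,d(H_i-H_{i-1})(z).
\]
This vanishes for length zero. Put $\delta=1/(1000S)$ and
\[
\Phi(y,w)=\sum_{\cl\text{ kept}}\frac{M_\cl(y,w)^2}{\omega(\cl)},\qquad
\mathcal B_y=\{w:\Phi(y,w)>\delta^2\},\qquad\alpha=\E_U\Phi(Y,W),
\]
where $\E_U$ refers to \eqref{eq:gauss} with all edges present and data from $U$. With $g'\sim\gamma$ independent, let
\[
\iota_y(x)=\one\big\{\Prb(x+\sqrt{3/2}\,g'\in\mathcal B_y)\le\delta^6\big\},\qquad\psi_y(x)=\E\,\iota_y(x+g/\sqrt2).
\]
The vector $g''=g/2+\sqrt3g'/2$ is standard Gaussian, and $g/\sqrt2+\sqrt{3/2}\,g'=\sqrt2g''$. Two applications of Markov's inequality give
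\begin{equation}\label{eq:cut1}
\E_U[1-\psi_Y(X)]\le\delta^{-6}\Prb_U(W\in\mathcal B_Y)\le\delta^{-8}\alpha .
\end{equation}

We use Borell's reverse hypercontractive inequality \cite{Borell} (see also \cite{MOS}) in the following form. If $g$ and $g''$ are standard Gaussian vectors with correlation $1/2$, as here, then for all measurable sets $E_1,E_2$,
\[
\Prb(g\in E_1,\ g''\in E_2)\ge\Prb(g\in E_1)^2\,\Prb(g''\in E_2)^2 .
\]
Fix $x$ and $y$. Let $p_1=\Prb(\iota_y(x+g/\sqrt2)=1)$ and $p_2=\Prb(x+\sqrt2g''\in\mathcal B_y)$. By the definition of $\iota_y$, the two events occur together with probability at most $p_1\delta^6$. Thus $p_1p_2^2\le\delta^6$, and so $\min\{p_1,p_2\}\le\delta^2$. Since $-g$ has the same law as $g''$,
\begin{equation}\label{eq:cut2}
\Prb\big(\iota_y(x+g/\sqrt2)=1,\ x-\sqrt2g\in\mathcal B_y\big)\le\delta^2\qquad\text{for all }x,y .
\end{equation}
Because this bound is pointwise, it remains valid under every $H_i$. Finally, shifting $g$ by $\sqrt2u$ shows that for every vector $u$,
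\begin{equation}\label{eq:shift}
\gamma(x-u)\psi_y(x-u)=\gamma(x)\,\E\Big[\iota_y(x+g/\sqrt2)\exp\Big(\langle x-\sqrt2g,u\rangle-\frac32\|u\|^2\Big)\Big].
\end{equation}

\textit{5) The expansion:} Fix an event $\mathcal A$ for $Y$. For fixed $y$ and $z$, let $\mathsf T_e$ translate a function by $u_e(y;z_e)$, that is, $(\mathsf T_eG)(x)=G(x-u_e)$. These operators commute. For a cluster $\cl$ and a set $R$ of other edges, define
\[
I_{\cl,R}(z)=\int_{\mathcal A}\Big[\prod_{e\in\cl}(\mathsf T_e-1)\prod_{e\in R}\mathsf T_e\,(\gamma\psi_y)\Big](y)\,dy .
\]
Let $\E^R$ refer to \eqref{eq:gauss} with only the edges in $R$ present. By causality, $Y$ then has density $\gamma(y-u_R)$. Equations \eqref{eq:F} and \eqref{eq:shift} give
\begin{equation}\label{eq:I}
I_{\cl,R}(z)=\E^R\big[\one_{\mathcal A}(Y)\,\iota_Y(X+g/\sqrt2)\,F_\cl(Y,W;z)\big].
\end{equation}
If $\cl$ has length zero and $R$ contains all edges, this equals $I(z):=\E[\one_{\mathcal A}(Y)\psi_Y(X)\mid z]$. By \eqref{eq:cut1} and $0\le\psi\le1$,
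\begin{equation}\label{eq:hybrid}
\Prb_U(\mathcal A)-\Prb_D(\mathcal A)\le\delta^{-8}\alpha+\sum_{i=1}^S\Big|\int I\,d(H_i-H_{i-1})\Big| .
\end{equation}

Fix an order on the edges, and let $\partial$ be the set of edges in $R$ that meet $J(\cl)$. The telescoping identity
\[
\prod_{e\in\partial}\mathsf T_e=1+\sum_{e\in\partial}(\mathsf T_e-1)\prod_{e'\in\partial,\ e'>e}\mathsf T_{e'}
\]
yields
\begin{equation}\label{eq:expand}
I_{\cl,R}=I_{\cl,R\setminus\partial}+\sum_{e\in\partial}I_{(\cl,e),\,R\setminus\{e'\in\partial:\,e'\le e\}} .
\end{equation}
We call the first term \emph{closed}. For the $i$-th summand of \eqref{eq:hybrid}, start from the root $i$. Apply \eqref{eq:expand} again to each term of the sum whose cluster is kept. This writes $I$ as a sum of closed terms with kept clusters and terms with stopped clusters. Each cluster occurs at most once, and the list of terms does not depend on $z$.

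By \eqref{eq:moment} and \eqref{eq:I}, a stopped cluster contributes at most $2\omega(\cl)$ to \eqref{eq:hybrid}.

In a closed term, the set $R$ of present edges consists of exactly those that avoid $J(\cl)$. The process is then independent of the samples in $J(\cl)$, and $H_i$ agrees with $H_{i-1}$ on all other samples. The term therefore contributes
\[
\big|\E^R_{H_i}\big[\one_{\mathcal A}(Y)\,\iota_Y(X+g/\sqrt2)\,M_\cl(Y,W)\big]\big|
\le\E^R_{H_i}\big[|M_\cl|\one\{W\notin\mathcal B_Y\}\big]+2\delta\,\omega(\cl),
\]
where we used \eqref{eq:cut2}, the bound $\|M_\cl\|_2\le2\omega(\cl)$, and the Cauchy--Schwarz inequality.

To sum over clusters, we restore the missing edges. Their sum $u$ satisfies $\|u\|\le mk\mu\le1$. Given the data, the law of $(Y,W)$ under $\E^R$ has density
\[
\exp\Big(-\langle X,u\rangle-\frac{\|u\|^2}2\Big)\exp\Big(-\frac{\langle g,u\rangle}{\sqrt2}-\frac{\|u\|^2}4\Big)
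\]
with respect to its law with all edges present. Integrating first over $g$ and then using the exponential martingale, we see that this density has second moment at most $e^{3/2}$. Applying the Cauchy--Schwarz inequality twice, with sums over kept clusters of positive length rooted at $i$,
\[
\sum_\cl\E^R_{H_i}\big[|M_\cl|\one\{W\notin\mathcal B_Y\}\big]
\le e^{3/4}\Big(\sum_\cl\omega(\cl)\Big)^{1/2}\Big(\E_{H_i}\big[\Phi(Y,W)\one\{W\notin\mathcal B_Y\}\big]\Big)^{1/2}\le3\delta .
\]
Combining these estimates with \eqref{eq:stopped}, we obtain
\begin{equation}\label{eq:almost}
\Prb_U(\mathcal A)-\Prb_D(\mathcal A)\le\delta^{-8}\alpha+5S\delta+2S\theta^m+4Nk^2\theta^2 .
\end{equation}

\textit{6) From trees to queries:} It remains to bound $\alpha$. Under $\E_U$, the functions $\bar f_e$ are bounded by one, and their joint law does not depend on $D$. Fix them, a kept tree $(i;e_1,\dots,e_j)$, and $H\in\{H_i,H_{i-1}\}$. Let $x_l$ be the index at which $e_l$ meets $J_{l-1}$. In $\int\prod_l\bar f_{e_l}\,dH$, replace the laws of the samples in $e_l\setminus\{x_l\}$ by $U$, for $l=j,\dots,1$. Finally, replace the law of the root by $U$.

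At step $l$, the later edges have been integrated under $U$. Since the cluster is a tree, they leave only one-variable factors, bounded by one and independent of $D$. The factors that involve $e_l\setminus\{x_l\}$ thus form a $k$-wise query $\phi(z_{x_l},\cdot)$. The remaining factors are bounded by one. The integral changes by at most
\[
\E_{z_{x_l}\sim H}\Big|\int\phi(z_{x_l},\cdot)\,d\big(H_{e_l\setminus\{x_l\}}-U^{k-1}\big)\Big| .
\]
Average $\phi$ over those of its last $k-1$ arguments that follow $U$ under $H$. If $z_{x_l}$ follows $U$, draw it and make it part of the query. The displayed quantity then equals $\E\,\Gamma_k(\phi';D)$ for a random query $\phi'$ whose law does not depend on $D$. For $k=1$, these steps change nothing.

The last replacement costs at most $|\int\phi_0\,d(D-U)|$ for a one-variable function $\phi_0$. This is also a rooted discrepancy, since for $k\ge2$ we can apply $\phi_0$ to the second argument. There are at most $m$ steps for each of the two choices of $H$. Choosing one step at random gives a query $\phi_\cl$ with
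\begin{equation}\label{eq:peel}
\E\Big|\int\prod_{e\in\cl}\bar f_e\,d(H_i-H_{i-1})\Big|\le2m\,\E\,\Gamma_k(\phi_\cl;D).
\end{equation}
In the fast case, the cluster has a single edge. Averaging $\bar f_e$ over the arguments that follow $U$ turns $|\int\bar f_e\,d(H-H_0)|$ into a plain discrepancy. Hence \eqref{eq:peel} holds with $\Delta_k$.

The integral in \eqref{eq:peel} has modulus at most two. Together with \eqref{eq:moment}, this gives
\[
\E_U\frac{M_\cl(Y,W)^2}{\omega(\cl)^2}\le8m\,\E\,\Gamma_k(\phi_\cl;D)+16\sqrt m\,e^{-m^2/24}.
\]
Let $\phi=\phi_\cl$ with probability $\omega(\cl)/S$ for each kept cluster of positive length, and let $\phi=0$ otherwise. Then
\[
\alpha\le8Sm\,\E\,\Gamma_k(\phi;D)+16S\sqrt m\,e^{-m^2/24},
\]
and likewise with $\Delta_k$ in the fast case. Substitute this in \eqref{eq:almost}. We have $5S\delta=0.005$, and $4Nk^2\theta^2\le0.0004$ by \eqref{eq:theta}. For large $C_1$, the remaining error terms, including those of step 1, total less than $0.004$. This proves \eqref{eq:converse}.

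\section{Proof of Theorem 1}\label{app:main}

\textit{1) Converse:} A solved problem belongs to $\ALL$, because $S$ is polynomial. Solving it also requires $d_{\rm TV}(P_D,P_U)\ge1/3$ for every $D\in\mathcal D$. Since $\log(2ST)=O(\log\ell)$, Assumption 3 implies \eqref{eq:noise} with $k=\tau$ and $A=\eta\tau$ for large $\ell$. Lemma~\ref{lem:converse} places the problem in $\RQ_\tau$ if $a\ge1/2$, and in $\SQ_\tau$ if $a\ge1$. The claim for FedSGD-ISCC follows in the same way.

All designs below use Lemma~\ref{lem:program}, so their losses are smooth and strongly convex. Assumptions 2 and 3 make $1/\sigma$ polynomial. Thus the slot averages of any $K$ functions with values in $[-1,1]$ are available to accuracy $KP/\sqrt T$.

\textit{2) Achievability of $\SQ_\tau$ for every $a>0$:} Draw polynomially many copies of the random query and take their real and imaginary parts. Discrepancies are at most two. Hence, for each $D\in\mathcal D$, the list contains a query of inverse polynomial discrepancy with probability at least $0.99$. By Lemmas~\ref{lem:overlap} and~\ref{lem:program}, polynomially many rounds estimate all the means to a small fraction of that discrepancy. The server compares them with their values under $U$. This also covers $\RQ_1$.

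\textit{3) Achievability of $\RQ_\tau$ for $\tau\ge2$ and $1/2\le a<1$:} In the same way, draw a list of $L=\mathrm{poly}(\ell)$ real queries that, for each $D$, contains one with $\Gamma_\tau\ge2\xi$ with probability at least $0.99$. Here $\xi=1/\mathrm{poly}(\ell)$. For each query $\phi$ in the list, put
\[
\tilde\phi(x,\cdot)=\frac12\Big(\phi(x,\cdot)-\int\phi(x,\cdot)\,dU^{\tau-1}\Big).
\]
Let $G(x)$ be the slot average of $\one\{z^{(1)}=x\}\tilde\phi$. The vector $G\in\R^\Z$ has at most $S\le3N\tau T^a$ nonzero entries. Put $u=c\xi^2/(LN\tau^3)$. Let $G_{\rm h}$ be the restriction of $G$ to the at most $1/u$ points with $U(x)>u$, and let $G_{\rm l}$ be the rest.

Suppose that the data follow $D$ and that $\Gamma_\tau(\phi;D)\ge2\xi$. Let $r_D(x)$ be the sign of $\int\tilde\phi(x,\cdot)\,dD^{\tau-1}$. Then $\sum_xr_D(x)G(x)$ is a slot average with mean at least $\xi$. By Lemma~\ref{lem:overlap}, $\|G\|_1\ge\xi/2$ except with probability $4\pi/\xi^2$. In that case,
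\begin{equation}\label{eq:alt}
\|G_{\rm h}\|_1\ge\xi/4\qquad\text{or}\qquad\|G_{\rm l}\|_2\ge\xi/(4\sqrt S).
\end{equation}

Now suppose that the data follow $U$. Each $G(x)$ has mean zero, so $\E\|G_{\rm h}\|_1\le\sqrt\pi/u$. For two independent uniform slots with tuples $\z$ and $\z'$,
\[
\E\|G_{\rm l}\|_2^2=\E\big[\one\{z^{(1)}=z'^{(1)},\ U(z^{(1)})\le u\}\,\tilde\phi(\z)\tilde\phi(\z')\big].
\]
Condition on the indices. There are three cases.
\begin{itemize}
\item The slots share no sample, or share only a sample that is first in both. The conditional expectation is zero, because $\tilde\phi$ is centered.
\item They share a sample, and their first indices differ. The indicator has conditional mean at most $u$, so this case contributes at most $u\pi$.
\item They have the same first index and share another sample. For rounds $t<t'$, this has probability at most $\tau^2/(s_{t'}(s_{t'}-1))\le\tau^2/t'$. Including identical slots, this case contributes at most $3\tau^2/T$.
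\end{itemize}
Thus $\E\|G_{\rm l}\|_2^2\le3\tau^2(uT^{-a}+T^{-1})$. Since $a<1$, we can take a polynomial $T$ with $T^{1-a}\ge1/u$. For small $c$ and sufficiently large polynomial $T$, Markov's inequality shows that with probability at least $0.99$, all $L$ queries satisfy
\begin{equation}\label{eq:null}
\|G_{\rm h}\|_1\le\xi/8\qquad\text{and}\qquad\|G_{\rm l}\|_2\le\xi/(40\sqrt S).
\end{equation}

The entries of $G_{\rm h}$ are slot averages. For $G_{\rm l}$, we use the sketch of \cite{AMS}. If $r:\Z\to\{\pm1\}$ is uniformly random, then $\langle r,G_{\rm l}\rangle$ is a slot average whose square, given $G$, has mean $\|G_{\rm l}\|_2^2$ and variance at most $2\|G_{\rm l}\|_2^4$. Hence $O(L)$ independent sign functions per query estimate all $L$ norms within a factor of two, with probability at least $0.99$.

The total number $K$ of slot averages is polynomial and does not depend on $T$. Because $a<1$, their error $KP/\sqrt T$ is below both $\xi u/100$ and $\xi/(100\sqrt S)$ for a polynomial $T$. The server can therefore distinguish \eqref{eq:alt} from \eqref{eq:null}.

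\textit{4) Achievability of $\ALL$ for $a<1/2$:} By repetition, there is a test with error at most $0.01$ that uses $L=\mathrm{poly}(\ell)$ samples. Let $G(x)$ now be the fraction of slots whose first sample equals $x$. Hash $\Z$ uniformly into $100S^2$ buckets. With probability at least $0.99$, distinct sensed values fall in distinct buckets.

Let $h$ have one block of $\ell$ coordinates per bucket, with $z^{(1)}/\ell$ in the block of $z^{(1)}$ and zeros elsewhere. Then $\|h\|_1=1$, and the block of a sensed value $x$ in $\bar h$ is $G(x)x/\ell$. Lemma~\ref{lem:program} gives every entry to accuracy $\zeta=P/\sqrt T$.

If all entries of an estimated block exceed $\zeta$ in modulus, their signs reveal $x$, and the first entry gives $G(x)$ to within $\ell\zeta$. Otherwise the bucket has mass at most $2\ell\zeta$ and is discarded. After normalization, the server has a distribution within $4S\ell\zeta$ of $G$ in $\ell_1$ distance. It draws $L$ points from this distribution and applies the test.

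A draw from $G$ is the first sample of a uniformly random slot. By Lemma~\ref{lem:overlap}, $L$ such draws have distinct indices except with probability $L^2\pi$. Given distinct indices, they are independent samples from the data distribution. The error of the test therefore grows by at most $0.02+4LS\ell\zeta+L^2\pi$. Since $S\le3N\tau T^a$ and $a<1/2$, the last two terms are small for a polynomial $T$. The model size is then also polynomial, which completes the proof.

\end{document}
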